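\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\LL}{\mathrm L}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\es}{\emptyset}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[2]{\|#1\|_{(#2)}}
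\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Perturbed coalition processes]{Perturbed coalition processes and\\ the Hodge-Shapley value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim showed that a player's Shapley value is her expected total marginal contribution along a uniform random walk from the empty coalition to the grand coalition. We determine how accurate this identity remains when the walk is uniform only up to a factor $1\pm\ep$, where $\ep\le 1/2$ and the number $n$ of players is large. The error is measured in the worst case over perturbations and over games in which the player's marginal contributions lie in $[-1,1]$.

If the edge weights are perturbed, the error is of order $\log(1+\ep\sqrt n)$, with leading constant one when $\ep\to0$ and $\ep\sqrt n\to\infty$. If the transition probabilities are perturbed and the process stays reversible, the order is the same for $\ep^2n\le\frac1{15}\log n$, but the error is $\exp(\Theta(\ep^2n))$ once $\ep^2n$ exceeds a large multiple of $\log n$. Without reversibility, it is of order $\ep2^n/\sqrt n$ for $\ep\le1/n$. For every fixed $\ep$, sufficiently many null players allow a perturbation of the weights to make a glove owner's payoff arbitrarily negative in the game with one pair of gloves.
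\end{abstract}

\maketitle

\section{Introduction}

The value of \citet{Sh} divides the worth of a cooperative enterprise by paying each player her average marginal contribution when the players arrive in random order. \citet{ST} recovered this value from the Hodge decomposition on the hypercube of coalitions. \citet{Lim21,Lim} then gave the decomposition a dynamic meaning. At each step, a uniformly chosen player joins or leaves the current coalition and is credited with the resulting change of worth. When the grand coalition is first reached, her expected balance is her Shapley value.

An attraction of this description is that it makes sense for other coalition processes. \citet[Theorem 7.1]{Lim} shows that for every reversible Markov chain, the expected balances solve a Poisson equation. He interprets the transition probabilities as estimates made by the value allocator, and notes that the uniform choice need not suit a given situation \citep[Remark 4.2]{Lim}. This raises a quantitative question. If the true process is only approximately uniform, are the players still paid approximately their Shapley values? The answer is not evident, since the process takes about $2^n$ steps and the identity rests on the cancellation of nearly all payments.

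The purpose of this paper is to answer the question by upper bounds and matching constructions. Let $\ep\le1/2$ be the relative size of the perturbation and let $n$ be large. For a player whose marginal contributions lie in $[-1,1]$, the largest possible error at the grand coalition is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{l|l|l}
What is perturbed & Range & Largest error\\ \hline
edge weights & all $\ep\le1/2$ & $\Theta(\log(1+\ep\sqrt n))$\\
transition probabilities, reversibly & $\ep^2n\le\frac1{15}\log n$ & $\Theta(\log(1+\ep\sqrt n))$\\
transition probabilities, reversibly & $\ep^2n\ge C_0\log n$ & $\exp(\Theta(\ep^2n))$\\
transition probabilities, arbitrarily & $\ep\le1/n$ & $\Theta(\ep2^n/\sqrt n)$
\end{tabular}
\end{center}
Here $C_0$ is an absolute constant. Thus Lim's identity holds asymptotically for all reversible perturbations of size $o(n^{-1/2})$, and this size cannot be improved. Without reversibility, the admissible size drops to $o(\sqrt n\,2^{-n})$. The closest earlier results known to us are the symmetry criterion and the small weighted examples of \citet{ST}. We discuss them, along with related work on electrical flows, in Remarks \ref{rem:ST} and \ref{rem:flows}.

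Section \ref{sec:review} recalls the path integral formula and defines the error. Sections \ref{sec:W}, \ref{sec:R} and \ref{sec:M} treat perturbed weights, reversible processes and general Markov processes, respectively. Section \ref{sec:conc} concludes, and Section \ref{sec:proofs} contains the proofs of the three theorems.

\section{Review of the Shapley formula and the path integral}\label{sec:review}

Let $N=\{1,\dots,n\}$. A game is a function $v:2^N\to\R$ with $v(\es)=0$. Its Shapley value is
\[
\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big).
\]
We identify a coalition $S$ with the point $x\in\{-1,1\}^n$ having $x_j=1$ exactly for $j\in S$. We write $x^j$ for $x$ with its $j$th sign changed, and $x\sim y$ if $y=x^j$ for some $j$. Let $\cE_i$ be the set of forward edges $(S,S\cup\{i\})$, $i\notin S$, and let $\cE=\bigcup_i\cE_i$.

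A flow is a function on ordered pairs $x\sim y$ with $f(y,x)=-f(x,y)$. We use the unweighted inner product, gradient, divergence and Laplacian
\begin{gather*}
\ip fg=\sum_{e\in\cE}f(e)g(e),\qquad \dd u(x,y)=u(y)-u(x),\\
\dd^*f(x)=\sum_{y\sim x}f(y,x),\qquad \LL=\dd^*\dd.
\end{gather*}
The gradients form the orthogonal complement of the divergence-free flows. Player $i$'s marginal value $\partial_iv$ is the flow equal to $\dd v$ on $\cE_i$ and to zero on $\cE\setminus\cE_i$.

A coalition process $P$ is a Markov chain $(X_t)$ with $X_0=\es$ whose transition probabilities $p_{x,y}$ are positive exactly when $x\sim y$. It is reversible if and only if $p_{x,y}=\la(x,y)/\sum_{y'\sim x}\la(x,y')$ for some symmetric positive edge weights $\la$. With $\tau_N$ the first visit to $N$, Lim's allocation at the grand coalition is
\[
\Phi^P_i(v)=\E\sum_{t=1}^{\tau_N}\partial_iv(X_{t-1},X_t)=\ip{\theta^P}{\partial_iv}.
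\]
Here $\theta^P(x,y)$ is the expected number of steps from $x$ to $y$, minus that from $y$ to $x$, up to time $\tau_N$. It is a \emph{unit flow}, meaning $\dd^*\theta^P=\one_N-\one_\es$. If $P$ has weights $\la$, then $\theta^P$ is the \emph{unit current}, that is, the only unit flow $\theta$ for which $\theta/\la$ is a gradient \citep[Chapter 2]{LP}. Let $\theta^0$ denote the current of the uniform process $p_{x,y}=1/n$.

\begin{theorem}[{\citealp[Theorems 3.1 and 5.1]{Lim}}]\label{thm:Lim}
For $e\in\cE$, $\theta^0(e)$ is the probability that $e$ is used when the players join in a uniformly random order. In particular, $\ip{\theta^0}{\partial_iv}=\phi_i(v)$.
\end{theorem}

Put $\nr fi=\sum_{e\in\cE_i}|f(e)|$. Every unit flow has $\nr\theta i\ge1$, with equality for $\theta^0$. Since $\partial_iv$ can take arbitrary values on $\cE_i$, the \emph{error} of a process has two expressions:
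\begin{equation}\label{err}
\err(P):=\max_{i\in N}\ \max_{v:\,|\partial_iv|\le1}\big|\Phi_i^P(v)-\phi_i(v)\big|=\max_{i\in N}\nr{\theta^P-\theta^0}i.
\end{equation}

\begin{example}[One pair of gloves]\label{ex:glove}
Player 1 owns a left glove, player 2 owns a right glove, and the others own nothing. Thus $v_*(S)=1$ if $\{1,2\}\subseteq S$, and $v_*(S)=0$ otherwise. The Shapley value gives $1/2$ to each owner. Under any process, the null players receive zero and the owners' payoffs sum to one.

The edges of $\cE_1\cup\cE_2$ form disjoint squares, which we orient as
\[
S\to S\cup\{1\}\to S\cup\{1,2\}\to S\cup\{2\}\to S,\qquad S\subseteq N\setminus\{1,2\}.
\]
Let $\omega$ be the divergence-free flow equal to $1$ along these arrows and to zero off the squares. Let $a$ be the total of $\theta^P$ over the first arrows of all squares. By conservation of flow, the totals over the four arrows are $a,a,a-1,a-1$, and $\Phi_1^P(v_*)=1-a$. Hence
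\begin{equation}\label{winding}
\Phi^P_1(v_*)=\tfrac12-\tfrac14\ip{\theta^P}\omega.
\end{equation}
\end{example}

Throughout the paper, $n\ge n_0$ for a sufficiently large absolute constant $n_0$, and
\[
0<\ep\le\tfrac12,\qquad \eta:=\ep\sqrt n.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Logarithms are natural, and $\sgn0=0$.

\section{Coalition processes with perturbed edge weights}\label{sec:W}

Let $\cW$ be the class of processes given by weights with $|\la-1|\le\ep$ on every edge, and let $\Delta_\cW=\sup_{P\in\cW}\err(P)$.

\begin{theorem}\label{thm:W}
Let $n\ge n_0$, $0<\ep\le1/2$ and $\eta=\ep\sqrt n$.
\begin{enumerate}
\item[(a)] $\Delta_\cW\asymp\log(1+\eta)$.
\item[(b)] If $\eta\ge e$, then
\[
(1-4\ep)\log\eta-2\log\log\eta-C\le\Delta_\cW\le(1+4\ep)\log\eta+C.
\]
In particular, $\Delta_\cW/\log\eta\to1$ as $\ep\to0$ and $\eta\to\infty$.
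\item[(c)] For one pair of gloves, $\sup_{P\in\cW}\big(\frac12-\Phi_1^P(v_*)\big)\asymp\ep\log(2+\eta)$.
\end{enumerate}
\end{theorem}

By (c), weights between $0.99$ and $1.01$ can charge a glove owner any prescribed amount if enough null players are present, although her marginal contributions are all $0$ or $1$.

In the construction, two large groups of players move at slightly different speeds, so that the difference of their attendances records whether player 1 is present. This can be sustained for her first $\frac12\log\eta$ moves or so. During that period, her entries and exits occur at distinguishable coalitions, and the corresponding payments do not cancel. The same happens at the other end of the cube, and $\nr{\theta^P}1$ becomes large. The following lemma converts this into a transfer between the glove owners. Its proof uses the variational principle for nonlinear resistors, which goes back to \citet{Du}.

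\begin{lemma}\label{lem:rect}
Fix $0<\delta<1$, positive weights on $\bigcup_{j\ge3}\cE_j$, and a number $\kappa>0$ for each square of Example \ref{ex:glove}. The edges of each square can be given weights in $[\kappa/(1+\delta),\kappa/(1-\delta)]$ so that the resulting process satisfies
\[
\Phi^P_1(v_*)=\tfrac12-\tfrac\delta4\big(\nr{\theta^P}1+\nr{\theta^P}2\big).
\]
\end{lemma}

\begin{proof}
Orient the square edges along $\omega$. Let $\theta$ minimize, among unit flows, the differentiable and coercive function
\[
\sum_{j\ge3}\sum_{e\in\cE_j}\frac{\theta(e)^2}{\la(e)}+\sum_{\text{square edges }e}\frac{\theta(e)^2-\delta\,\theta(e)|\theta(e)|}{\kappa}.
\]
Set $\la(e)=\kappa/(1-\delta\sgn\theta(e))$ on the square edges. The first-order condition says that $\theta/\la$ is orthogonal to all divergence-free flows. So $\theta/\la$ is a gradient, and $\theta=\theta^P$. Its sum around each square vanishes, which gives $\sum\theta(e)=\delta\sum|\theta(e)|$ on that square. Add over the squares and use \eqref{winding}.
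\end{proof}

\begin{remark}[Stern and Tettenhorst's weighted decomposition]\label{rem:ST}
By \citet[Theorem 7.1]{Lim}, $\Phi_i^P(v)$ is the grand coalition value of the weighted component game of \citet[Section 4]{ST}. They prove that it equals $\phi_i(v)$ when the weights are invariant under permutations of the players. They also show that halving one weight in the three-player glove game changes the payoffs from $(\frac23,\frac16,\frac16)$ to $(\frac{13}{17},\frac2{17},\frac2{17})$. Theorem \ref{thm:W} determines how large this effect of asymmetry can become.
\end{remark}

\section{Reversible processes with perturbed transition probabilities}\label{sec:R}

An allocator may know only the likelihood of each move, and not the weights behind it. Let $\cR$ be the class of reversible processes with
\begin{equation}\label{nearunif}
|np_{x,y}-1|\le\ep\quad\text{for all }x\sim y,
\end{equation}
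and let $\Delta_\cR=\sup_{P\in\cR}\err(P)$. This class contains the class $\cW$ with parameter $\ep/4$. It is much larger, since its weights may vary by exponential factors across the cube.

\begin{theorem}\label{thm:R}
There is an absolute constant $C_0$ such that the following holds for $n\ge n_0$, $0<\ep\le1/2$ and $\eta=\ep\sqrt n$.
\begin{enumerate}
\item[(a)] If $\eta^2\le\frac1{15}\log n$, then $\Delta_\cR\asymp\log(1+\eta)$.
\item[(b)] If $\eta^2\ge C_0\log n$, then $e^{c\eta^2}\le\Delta_\cR\le e^{C\eta^2}$. Moreover, some $P\in\cR$ satisfies $\Phi_1^P(v_*)\le-e^{c\eta^2}$.
\end{enumerate}
\end{theorem}

There are therefore two separate thresholds. The error ceases to be small at $\ep\asymp n^{-1/2}$. At $\ep\asymp\sqrt{(\log n)/n}$, it passes from order $\log\log n$ to a power of $n$ as $\ep$ changes by a constant factor. For (b), we give the null players a slight bias toward an exponentially long path in their own cube. At least half of the current must follow this path, and along the way it circulates around the squares of Example \ref{ex:glove}.

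\begin{remark}[The length of electrical flows]\label{rem:flows}
By \eqref{err}, these theorems concern the $\ell^1$ stability of a current. The $\ell^1$ length of currents has been bounded through mixing times and expansion by \citet{LN}, \citet{KM} and \citet{FKPS}. Its average over pairs of adjacent terminals was bounded by \citet{SRS}, and optimally by \citet{GNS}. From this literature we take the representation of a current as a time integral of the heat flow, and from the last paper the idea of estimating such an integral by entropy dissipation. Those results bound the size of currents in a single network. Here we must bound the difference of two currents, one coordinate direction at a time, with the correct dependence on $\ep$.

The circulation in our examples also resembles that of stochastic pumps, in which time-dependent reversible rates produce a net current \citep{RHJ}. Our rates do not depend on time, and the null players take the place of the external control.
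\end{remark}

\section{General Markov coalition processes}\label{sec:M}

Lim's proof of the Poisson equation pairs each loop with its reverse, and so relies on reversibility. The next result measures what is lost without it. Let $\cM$ be the class of all coalition processes satisfying \eqref{nearunif}, and let $\Delta_\cM=\sup_{P\in\cM}\err(P)$.

\begin{theorem}\label{thm:M}
If $n\ge n_0$ and $0<\ep\le1/n$, then $\Delta_\cM\asymp\ep2^n/\sqrt n$.
\end{theorem}

For instance, at $\ep=1/n$ the largest error is of order $n^{-1/2}$ with reversibility, and of order $2^nn^{-3/2}$ without it.

\section{Conclusion}\label{sec:conc}

Since the three classes grow with $\ep$, our theorems determine when the path integral approximates the Shapley value uniformly as $n\to\infty$. The errors $\Delta_\cW$ and $\Delta_\cR$ tend to zero if and only if $\ep=o(n^{-1/2})$, and $\Delta_\cM$ tends to zero if and only if $\ep=o(\sqrt n\,2^{-n})$. Reversibility thus protects the allocation to a large extent. It does not make any fixed accuracy sufficient for all numbers of players, even when all but two of them are null. We have not determined the constant in the exponent of Theorem \ref{thm:R}(b), the behavior between its two ranges, or the order of $\Delta_\cM$ for $\ep>1/n$.

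\section{Proof of Theorems \ref{thm:W}, \ref{thm:R} and \ref{thm:M}}\label{sec:proofs}

Let $\pi^0$ be the uniform distribution on the cube, and let $H(\mu|\nu)=\sum\mu\log(\mu/\nu)$. Besides Hoeffding's and the Efron--Stein inequalities, we use the following known facts.
\begin{enumerate}
\item[(F1)] $\E_\mu g\le H(\mu|\nu)+\log\E_\nu e^g$ (the entropy inequality).
\item[(F2)] $H(\mu|\pi^0)\le\ip{\dd\sqrt\mu}{\dd\sqrt\mu}$ for every distribution $\mu$ \citep{Gr}.
\item[(F3)] If $\E_{\pi^0}g=0$ and $|\dd g|\le b$, then $\E_{\pi^0}e^g\le e^{nb^2/8}$ \citep{Mc}.
\item[(F4)] If $g\ge0$, $q\le p<1$ and $e^{-4t}\le(1-p)/(1-q)$, then $\|e^{-t\LL}g\|_{L^q(\pi^0)}\ge\|g\|_{L^p(\pi^0)}$ \citep{Bo}.
\item[(F5)] If any two rows of a stochastic matrix $K$ are within total variation distance $1-\delta$, then $H(\mu K|\nu K)\le(1-\delta)H(\mu|\nu)$ \citep{Co}.
\end{enumerate}

\subsection{Currents in continuous time}\label{ss:cont}

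Consider rates $q(x,y)$, $x\sim y$, with $|q-1|\le\ep$, which are reversible with respect to a distribution $\pi$. Their generator is $Qg(x)=\sum_yq(x,y)\dd g(x,y)$, and their jump chain $P$ has weights $\pi q$. Every $P\in\cR$ arises in this way with $q=np$. Every $P\in\cW$ arises with $q=\la$ and $\pi=\pi^0$.

For a distribution $\mu$, put $\mu_t=\mu e^{tQ}$ and
\[
J_\mu(x,y)=\mu(x)q(x,y)-\mu(y)q(y,x),\qquad\theta_\mu=\int_0^\infty J_{\mu_t}\,dt.
\]
The integral converges because $J_\pi=0$. We have $J_\mu=-\pi q\,\dd(\mu/\pi)$ and $\dd^*J_{\mu_t}=\partial_t\mu_t$. Hence $\theta_\mu/(\pi q)$ is a gradient and $\dd^*\theta_\mu=\pi-\mu$. Consequently,
\begin{equation}\label{split}
\theta^P=\theta_{\one_\es}-\theta_{\one_N},\qquad\theta_\mu=\int_0^TJ_{\mu_t}\,dt+\theta_{\mu_T},\qquad\nr{J_\mu}i\le1+\ep.
\end{equation}
For a flow $F$ and a distribution $\mu$, define
\[
[F]=\max_x\Big(\sum_{y\sim x}F(x,y)^2\Big)^{1/2},\qquad\cA(\mu)=\sum_{k=0}^\infty H(\mu_k|\pi)^{1/2}.
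\]

\begin{lemma}\label{lem:basic}
\textup{(i)} $\sum_{e\in\cE}|\theta_\mu(e)F(e)|\le[F]\,\cA(\mu)$.

\textup{(ii)} On a cube of any dimension, $[\dd(a+\LL)^{-1}g]\le2a^{-1/2}\|g\|_\infty$ for $a>0$.
\end{lemma}

\begin{proof}
(i) For $t>0$ and $e=(x,y)$, put $a_e=\mu_t(x)q(x,y)$ and $b_e=\mu_t(y)q(y,x)$. Then
\[
I(t):=-\frac{d}{dt}H(\mu_t|\pi)=\sum_e(a_e-b_e)\log\frac{a_e}{b_e}\ge2\sum_e\frac{(a_e-b_e)^2}{a_e+b_e}.
\]
Also $\sum_e(a_e+b_e)F(e)^2\le2[F]^2$. By Cauchy--Schwarz, $\sum_e|J_{\mu_t}(e)F(e)|\le[F]\sqrt{I(t)}$ and $\int_k^{k+1}\sqrt I\,dt\le H(\mu_k|\pi)^{1/2}$. Sum over $k$.

(ii) We use the derivative formula for the heat semigroup, as in \citet{IVV}. Let $\sigma_j$ be independent signs with mean $\rho=e^{-2t}$. Then $e^{-t\LL}g(x)=\E g(x\sigma)$, with coordinatewise product. Since $g$ is affine in each coordinate,
\[
e^{-t\LL}g(x)-e^{-t\LL}g(x^j)=\frac{2\rho}{\sqrt{1-\rho^2}}\,\E\Big[g(x\sigma)\frac{\sigma_j-\rho}{\sqrt{1-\rho^2}}\Big].
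\]
Bessel's inequality gives $[\dd e^{-t\LL}g]\le2(e^{4t}-1)^{-1/2}\|g\|_\infty\le t^{-1/2}\|g\|_\infty$. Multiply by $e^{-at}$ and integrate.
\end{proof}

Fix a player $i$ and write $x=(x_i,z)$. For a function $w(z)$, let $f_w$ be the flow with $f_w(x,x^i)=-x_iw(z)$ which vanishes in the other directions. Then $\nr\theta i=\max_{|w|\le1}\ip\theta{f_w}$. Let $\bar q$ be any rates on the $z$-cube, with generator $\bar Q$. Extend them to the whole cube by using them on both faces $x_i=\pm1$ and setting $\bar q(x,x^i)=1$. If $(2-\bar Q)U=w$, then the flow $r=f_w-\dd(x_iU)$ satisfies
\begin{equation}\label{resid}
\sum_{y\sim x}\bar q(x,y)r(x,y)=-x_iw+x_i(2-\bar Q)U=0\quad\text{for all }x.
\end{equation}
If $|w|\le1$, the maximum principle gives $|U|\le1/2$, so $[r]\le2+[\dd U]$. In the case $\bar q\equiv1$, we write $U^0$ and $r^0$. Then $\dd^*r^0=0$, and Lemma \ref{lem:basic}(ii) gives $[\dd U^0]\le2$ and $[r^0]\le4$ when $|w|\le1$. As $\theta^0$ is a gradient and $\theta^P-\theta^0$ is divergence-free, every coalition process, reversible or not, satisfies
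\begin{equation}\label{errid}
\ip{\theta^P-\theta^0}{f_w}=\ip{\theta^P}{r^0}.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\gamma=1$ if $\pi=\pi^0$, and $\gamma=1+\eta$ otherwise. Then
\[
\nr{\theta_\mu}i\le1+C\ep\gamma\cA(\mu),\qquad\err(P)\le2\eta+C\ep\gamma\max_x\cA(\one_x).
\]
\end{lemma}

\begin{proof}
Take $\bar q\equiv1$ if $\pi=\pi^0$. Otherwise let $\bar q$ be the restriction of $q$ to the face $x_i=-1$. In both cases $\bar\la(x,y)=\pi(-1,z)\bar q(x,y)$ is symmetric. Normalize the weights of $P$ as $\la=\pi q$. Since $\pi(x^i)/\pi(x)=q(x,x^i)/q(x^i,x)$, we have $|\bar\la/\la-1|\le C\ep$.

Let $|w|\le1$, and let $U,r$ be as above. We claim that $[r]\le C\gamma$, which is already known if $\bar q\equiv1$. In general $\bar Q=-\LL+B$, where $\|Bg\|_\infty\le\eta[\dd g]$. For $a\ge2$, we have $(a+\LL)U=w+(a-2)U+BU$, so Lemma \ref{lem:basic}(ii) gives
\[
[\dd U]\le2a^{-1/2}\big(a/2+\eta[\dd U]\big).
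\]
The choice $\sqrt a=2+4\eta$ yields $[\dd U]\le4+8\eta$, proving the claim.

By \eqref{resid}, $\bar\la r$ is divergence-free, hence orthogonal to $\theta_\mu/\la$. Thus $\ip{\theta_\mu}r=\ip{\theta_\mu}{(1-\bar\la/\la)r}$, and Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{keyeq}
\big|\ip{\theta_\mu}{f_w}-\E_\pi(x_iU)+\E_\mu(x_iU)\big|\le C\ep\gamma\cA(\mu).
\end{equation}
This proves the first bound. For the second, apply \eqref{keyeq} to $\one_\es$ and $\one_N$. It shows that $\ip{\theta^P}{f_w}$ is within $C\ep\gamma\max_x\cA(\one_x)$ of the increment of $x_iU$ from $\es$ to $N$. On the other hand, $\ip{\theta^0}{f_w}$ equals the increment of $x_iU^0$. Finally, $(2-\bar Q)(U-U^0)=BU^0$ gives $|U-U^0|\le\eta$.
\end{proof}

Part (ii) of the next lemma plays the role of the perturbation theorem of \citet{AS} for logarithmic Sobolev inequalities. We prove it directly to obtain its dependence on $\eta$.

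\begin{lemma}\label{lem:decay}
Let $\mu$ be a point mass and $T\ge0$.
\begin{enumerate}
\item[(i)] If $\pi=\pi^0$, then $H(\mu_T|\pi)\le ne^{-4(1-\ep)T}$ and $\cA(\mu_T)\le C\sqrt n\,e^{-2(1-\ep)T}$.
\item[(ii)] In general, $\cA(\mu_T)\le C\sqrt n\,e^{-T/2}+C(1+\eta)e^{6\eta^2}\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h(t)=H(\mu_t|\pi^0)$, $g=\sqrt{\mu_t}$ and $\cD=\ip{\dd g}{\dd g}$. Then $h(0)\le n$, and $h\le\cD$ by (F2). In case (i), $q$ is symmetric. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives $h'\le-4(1-\ep)\cD\le-4(1-\ep)h$, and (i) follows.

For (ii), the inequality $\log u\le2(\sqrt u-1)$ gives
\[
h'=\E_{\mu_t}Q\log\mu_t\le2\sum_x\sum_{y\sim x}q(x,y)g(x)\dd g(x,y)\le-2\cD+2\eta\sqrt{2\cD}\le-h+2\eta^2.
\]
Hence $h(t)\le ne^{-t}+2\eta^2$. The function $V=\log\pi-\E_{\pi^0}\log\pi$ has $|\dd V|\le\log\frac{1+\ep}{1-\ep}\le3\ep$. By (F1) and (F3),
\begin{equation}\label{burn}
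H(\mu_t|\pi)=h(t)-\E_{\mu_t}V+\log\E_{\pi^0}e^V\le2h(t)+\tfrac94\eta^2\le2ne^{-t}+7\eta^2.
\end{equation}

Let $k_0=\lceil\log n\rceil+1$ and $\nu=\mu_{k_0-1}$, so that $H(\nu|\pi^0)\le1+2\eta^2$. Take a set of states $\cS$ with $\pi^0(\cS)\ge1/2$, and put $F=e^{-\LL}\one_\cS$. By (F4) with exponents $1/2$ and $-1$, we have $\E_{\pi^0}(1/F)\le4$. Applying (F1) to $\log(1/F)$, and then Jensen's inequality, we get $\E_\nu F\ge\frac14e^{-1-2\eta^2}$.

Let $\PP,\PP^0,\PP'$ be the laws on the time interval $[0,1]$ of the chains with initial law $\nu$ and rates $q$, $1$, $1/q$. The likelihood ratio formula for jump processes gives
\[
\frac{d\PP^0}{d\PP}=\frac{d\PP'}{d\PP^0}\exp\Big(\int_0^1\sum_{y\sim X_t}\big(q+q^{-1}-2\big)(X_t,y)\,dt\Big)\le e^{2\eta^2}\frac{d\PP'}{d\PP^0}.
\]
So $d\PP^0/d\PP$ has second moment at most $e^{2\eta^2}$ under $\PP$. By Cauchy--Schwarz,
\[
\mu_{k_0}(\cS)\ge e^{-2\eta^2}(\E_\nu F)^2\ge\delta:=\tfrac1{16}e^{-2-6\eta^2}.
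\]
This holds from every starting point, and it applies to every set or to its complement. Therefore any two rows of $e^{k_0Q}$ are within total variation distance $1-\delta$. By (F5) and \eqref{burn},
\[
H(\mu_{T+k}|\pi)\le(1-\delta)^{\lfloor k/k_0\rfloor-1}(2+7\eta^2)\quad\text{for }k\ge k_0.
\]
These terms contribute at most $Ck_0(1+\eta)/\delta$ to $\cA(\mu_T)$. By \eqref{burn}, the terms with $k<k_0$ contribute at most $C\sqrt n\,e^{-T/2}+3\eta k_0$.
\end{proof}

\subsection{The upper bounds for reversible processes}

If $\eta\le1$, Lemmas \ref{lem:key} and \ref{lem:decay} give $\err(P)\le2\eta+C\ep(\sqrt n+\log n)\le C\eta$ for $P\in\cW\cup\cR$.

Let $\eta\ge1$ and $P\in\cW$. For every point mass $\mu$, the same lemmas give
\begin{equation}\label{tail}
H(\mu_T|\pi^0)\le\ep^{-2}\quad\text{and}\quad\nr{\theta_{\mu_T}}i\le C,\qquad\text{where }T=\frac{\log\eta}{2(1-\ep)}.
\end{equation}
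By \eqref{split}, $\nr{\theta^P}i\le2(1+\ep)T+C\le(1+4\ep)\log\eta+C$. This proves the upper bounds in Theorem \ref{thm:W}(a) and (b). For (c), we have $\ip{\theta^P/\la}\omega=0$. Hence
\[
|\ip{\theta^P}\omega|\le2\ep\big(\nr{\theta^P}1+\nr{\theta^P}2\big)\le4\ep(1+\Delta_\cW),
\]
and \eqref{winding} gives the upper bound for all $\eta$.

Let $\eta\ge1$ and $P\in\cR$. Taking $T=4\log\eta$ in \eqref{split} and using Lemma \ref{lem:decay}(ii), we get
\[
\err(P)\le C+12\log\eta+C\eta^3e^{6\eta^2}\frac{\log n}{\sqrt n}.
\]
The right side is at most $e^{C\eta^2}$. Its last term is bounded when $\eta^2\le\frac1{15}\log n$, because then $e^{6\eta^2}\le n^{2/5}$. This proves the upper bounds in Theorem \ref{thm:R}.

\subsection{A lower bound for small perturbations}\label{ss:test}

Choose $K\subseteq\{3,\dots,n\}$ of even size $m\ge n-3$, and signs $(b_j)_{j\in K}$ with sum zero. Put
\[
\xi(x)=\sum_{j\in K}b_jx_j,\qquad s(x)=\sum_{j\in K}x_j,\qquad\Omega=\{x:\xi(x)^2\le4m\}.
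\]
Let $i=1$ and $U^0=F(\xi)$, where $F(t)=\tanh(t/\sqrt m)$. Then
\[
\LL U^0=\tfrac m2\big(2F(\xi)-F(\xi+2)-F(\xi-2)\big)+\tfrac\xi2\big(F(\xi+2)-F(\xi-2)\big)
\]
is bounded by an absolute constant, and hence so is $w=(2+\LL)U^0$. The flow $r_*=f_w-\dd(x_1U^0)$ is divergence-free. It is bounded by $C$ on $\cE_1$ and by $C/\sqrt n$ elsewhere, and
\begin{equation}\label{rlow}
|r_*(x,x^j)|\ge c/\sqrt n\quad\text{for }x\in\Omega,\ j\in K.
\end{equation}
By \eqref{errid}, every coalition process satisfies
\begin{equation}\label{test}
\ip{\theta^P}{r_*}\le C\err(P).
\end{equation}

Define $P\in\cW$ by $1/\la(e)=1-\frac\ep2\sgn r_*(e)$ for $e\in\cE$. Since $\ip{\theta^P/\la}{r_*}=0$,
\[
\ip{\theta^P}{r_*}=\frac\ep2\sum_{e\in\cE}\theta^P(e)|r_*(e)|\ge\frac\ep2\Big(\sum_{e\in\cE}\theta^0(e)|r_*(e)|-C\sqrt n\,\err(P)\Big).
\]
A uniformly random coalition of any fixed size has $\E\xi^2=m(1-\E x_1x_2)\le2m$, so it lies in $\Omega$ with probability at least $1/2$. When the players join in random order, the expected number of steps that start in $\Omega$ and add a player of $K$ is therefore at least $n/2-3$. By Theorem \ref{thm:Lim} and \eqref{rlow}, $\sum_e\theta^0(e)|r_*(e)|\ge c\sqrt n$. With \eqref{test}, we conclude that
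\begin{equation}\label{smalllow}
\Delta_\cW\ge\frac{c\eta}{1+\eta}.
\end{equation}

\subsection{The logarithmic lower bound}

\begin{lemma}\label{lem:track}
Suppose $\La:=\log\eta\ge1$. There are weights in $[1-\ep,1+\ep]$ on $\bigcup_{j\in K}\cE_j$ such that, for every choice of the remaining weights in $[1-\ep,1+\ep]$,
\[
\nr{\theta^P}1\ge(1-4\ep)\La-2\log\La-C.
\]
\end{lemma}

\begin{proof}
Fix an even integer $R\in[\sqrt n,2\sqrt n]$ and put $\zeta=\xi-Rx_1$. Both $s$ and $\zeta$ take even values. For $e\in\cE_j$ with $j\in K$, let $s(e)$ and $\zeta(e)$ be their averages over the endpoints of $e$, which are odd. Set
\[
\la(e)=1+\ep b_j\sgn s(e)\sgn\zeta(e).
\]
Run the chain with rates $q=\la$. At a state with $s\ge2$, player $j\in K$ moves at rate $1+\ep b_j\sgn\zeta-\ep x_j\one_{\{\zeta=0\}}$. Since $\sum b_j=0$, at such states
\[
Q\xi=-2\xi-2\ep s\sgn\zeta,\qquad Qs=-2s-2\ep\xi\sgn\zeta+2\ep m\one_{\{\zeta=0\}}.
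\]
A move of player 1 changes $\zeta^2$ by $4Rx_1\xi$. Using $\xi=\zeta+Rx_1$, we obtain
\begin{equation}\label{lyap1}
Q\zeta^2\le-4\xi\zeta-4\ep s|\zeta|+6m+6R|\xi|\le Cn-4\ep s|\zeta|.
\end{equation}
If $s\ge4$, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
\begin{equation}\label{lyap2}
Q\log s\ge-2-2\ep(|\zeta|+R)/s-6n/s^2.
\end{equation}

Start the chain at $N$, where $s=m$ and $\zeta=-R$. Let $T\le\La$ be as in \eqref{tail}, and put $s_*=\La\sqrt n/\ep=\La e^{-\La}n$, so that $4\le s_*<m$. Let $\sigma$ be the minimum of $T$ and the first time that $s\le s_*$. Before $\sigma$ we have $\ep s\ge\La\sqrt n$. Thus Dynkin's formula and \eqref{lyap1} give
\begin{equation}\label{zeta}
\E\int_0^\sigma|\zeta(X_t)|\,dt\le\frac{R^2+CnT}{4\La\sqrt n}\le C\sqrt n.
\end{equation}
Likewise, \eqref{lyap2} and \eqref{zeta} give $\E\log s(X_\sigma)\ge\log m-2\E\sigma-C$. By (F1), (F3) and \eqref{tail},
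\[
\E|s(X_T)|/\eta\le\ep^{-2}+\log2+n/(2\eta^2)\le2\ep^{-2}.
\]
Hence $\E s(X_\sigma)\le s_*+\E|s(X_T)|\le(\La+2)\sqrt n/\ep$. Jensen's inequality now yields
\[
2\E\sigma\ge\La-\log\La-C.
\]

Let $G$ be the amount of time before $\sigma$ during which $|\zeta|<R$. By \eqref{zeta}, $\E G\ge\E\sigma-C$, so $T-\E G\le\ep\La+\frac12\log\La+C$. Consider the flow $f(x,x^1)=x_1\sgn(\xi s)$, which vanishes in the other directions. At the times counted by $G$, we have $s>0$ and $\sgn\xi=x_1$, so $f(X_t,X_t^1)=1$. Therefore, for $\mu=\one_N$,
\begin{align*}
\int_0^T\ip{J_{\mu_t}}f\,dt&=\E\int_0^T(\la f)(X_t,X_t^1)\,dt\\
&\ge(1-\ep)T-2(T-\E G)\ge\tfrac12\La-2\ep\La-\log\La-C.
\end{align*}
The map $x\mapsto-x$ preserves the weights we prescribed and changes the sign of $x_1\sgn(\xi s)$. As the other weights were arbitrary, the same lower bound holds for $\mu=\one_\es$ with $-f$ in place of $f$. Add the two bounds and use \eqref{split} and \eqref{tail}.
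\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:W} and \ref{thm:R}(a)]
Since $\err(P)\ge\nr{\theta^P}1-1$, Lemma \ref{lem:track} proves Theorem \ref{thm:W}(b). Applied with $\ep/4$ in place of $\ep$, it gives $\nr{\theta^P}1\ge\frac14\log\eta$ whenever $\eta$ exceeds an absolute constant. Together with \eqref{smalllow}, this proves (a).

For (c), when $\eta$ is large, use these last weights in the directions of $K$, and weight $1$ in any remaining direction $j\ge3$. When $\eta$ is bounded, use weight $1$ in all directions $j\ge3$. Complete the weights by Lemma \ref{lem:rect} with $\kappa=1$ and $\delta=\ep/8$. The new weights are within $\ep/4$ of $1$, so in both cases $\nr{\theta^P}1\ge c\log(2+\eta)$. This proves (c).

Finally, $\cR$ contains the class $\cW$ with parameter $\ep/4$, which gives the lower bound in Theorem \ref{thm:R}(a).
\end{proof}

\subsection{The exponential lower bound}

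\begin{proof}[Proof of the lower bound in Theorem \ref{thm:R}(b)]
Write $x=(x_1,x_2,z)$, with $z$ in the cube of dimension $n'=n-2$, and let $|z-z'|$ denote Hamming distance. Set
\[
\beta=\ep/8,\qquad\delta=1/n,\qquad M=\lfloor e^{c_1\eta^2}\rfloor,
\]
where the absolute constant $c_1\le1/12$ is fixed in Step 4. We may assume $C_0\ge1$, so that $\ep n\ge\sqrt n$ and $4\delta\le\beta$.

\emph{Step 1: a long path.} We need a path whose distant parts stay far apart, as in the circuit codes of \citet{Kl}. As in the embeddings of \citet{Ru}, we move between codewords one block at a time. Divide the coordinates of $z$ into three blocks, each of size at least $n/4$. In a block of size $l$, a ball of radius $l/4$ contains at most a fraction $e^{-l/8}$ of all words. Since $M+2\le e^{n/32}$, a greedy choice gives in each block words $w_0,\dots,w_{M+1}$ at pairwise distance at least $n/16$, where $w_0$ is all minus and $w_{M+1}$ is all plus.

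For $0\le k\le M$, let $\Gamma_k$ be a path that changes the three blocks, one after another and each along a shortest path, from $w_k$ to $w_{k+1}$. The vertex set $\Gamma=\bigcup_k\Gamma_k$ is connected, and $|\Gamma|\le2nM$. At each point of $\Gamma_k$, at least two blocks belong to $\{w_k,w_{k+1}\}$. Any two pairs of blocks share a block, so
\begin{equation}\label{spread}
|u-u'|\ge n/16\quad\text{if }u\in\Gamma_k,\ u'\in\Gamma_{k'},\ |k-k'|\ge2.
\end{equation}

\emph{Step 2: the process.} Let $D(z)$ be the distance from $z$ to $\Gamma$. Choose $\ell(z)\in\{0,\dots,M\}$ so that $\Gamma_{\ell(z)}$ contains a nearest point, with $\ell=0$ at the all-minus word and $\ell=M$ at the all-plus word. Let $\chi\in\{0,1\}$ be the parity of $\ell$. We regard $D,\ell,\chi$ also as functions of $x$. Call an edge a \emph{shortcut} if $|\dd\ell|\ge2$ on it. Put $\psi=0$ on shortcuts and $\psi=\dd\ell\cdot\dd\chi$ elsewhere. Then $\psi$ is symmetric, $|\psi|\le1$, and
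\begin{equation}\label{psi}
\psi\,\dd\chi=\dd\ell\quad\text{off the shortcuts.}
\end{equation}
An edge on which $z$ changes to $z'$ receives the weight
\[
\la=\la_0\,(1+\delta x_1\psi),\qquad\la_0=e^{-\beta(D(z)+D(z'))}.
\]
The remaining weights are given by Lemma \ref{lem:rect}, with $\kappa=e^{-2\beta D(z)}$ on the square at $z$. Let $P$ be the resulting process and $\theta=\theta^P$.

The rates $q(x,y)=\la(x,y)e^{2\beta D(x)}$ are reversible with respect to $\pi\propto e^{-2\beta D}$ and have jump chain $P$. With $\beta_\pm=\beta\pm2\delta$, they lie in $[e^{-\beta_+},e^{\beta_+}]$. Hence Section \ref{ss:cont} applies. Also $e^{-\ep/2}\le np_{x,y}\le e^{\ep/2}$, so $P\in\cR$.

\emph{Step 3: shortcuts are rarely approached.} Start the chain with rates $q$ at $\es$ or at $N$, so that $D(X_0)=0$. Changing any of the $D$ coordinates in which $z$ differs from a nearest point of $\Gamma$ lowers $D$. Thus $D(X_t)$ decreases by one at rate at least $e^{\beta_-}D$, and increases by one at rate at most $e^{-\beta_-}(n'-D)$. By monotone coupling with the birth and death chain having these rates, $D(X_t)$ is stochastically at most $\mathrm{Bin}(n',\rho_t(\beta_-))$, where
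\[
\rho_t(b)=\frac{e^{-b}}{2\cosh b}\big(1-e^{-2t\cosh b}\big).
\]
Fix $u,u'\in\Gamma$ at distance $d_0\ge n/16$. Let $Y$ count the coordinates in which $u$ and $u'$ agree and $z$ differs from both. It increases at rate at least $e^{-\beta_+}(n'-d_0-Y)$ and decreases at rate at most $e^{\beta_+}Y$. So $Y(X_t)$ is stochastically at least $\mathrm{Bin}(n'-d_0,\rho_t(\beta_+))$. Put $\rho=\rho_t(\beta)$. Uniformly in $t$, we have $|\rho_t(\beta_\pm)-\rho|\le C/n$ and $1-2\rho\ge\tanh\beta$.

If $x$ is an endpoint of a shortcut, then by \eqref{spread} there is such a pair with $|z-u|=D$ and $|z-u'|\le D+2$. Since $|z-u|+|z-u'|=d_0+2Y$, this implies
\[
(D-n'\rho)+\big((n'-d_0)\rho-Y\big)\ge\tfrac12d_0(1-2\rho)-1\ge c\ep n.
\]
Apply Hoeffding's inequality to the two terms and take a union bound over pairs. For an absolute constant $0<c_2\le1$, independent of $c_1$, we obtain
\begin{equation}\label{rare}
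\PP(X_t\text{ is an endpoint of a shortcut})\le2|\Gamma|^2e^{-c_2\eta^2}\quad\text{for all }t\ge0.
\end{equation}

\emph{Step 4: shortcuts carry little current.} For $u\in\Gamma$, let $\nu_u(x)\propto e^{-2\beta|z-u|}$, a product distribution on the whole cube. Its normalizing constant does not depend on $u$, so $\pi\propto\max_u\nu_u$. It follows that $\pi\le\sum_u\nu_u$ and $\nu_u\le|\Gamma|\pi$. For a function $g$, put $\cD(g)=\sum_x\pi(x)\sum_{y\sim x}\dd g(x,y)^2$. The Efron--Stein inequality gives $\Var_{\nu_u}g\le|\Gamma|\cD(g)$. For adjacent $u,u'\in\Gamma$, we have $|\nu_{u'}/\nu_u-1|\le1$, and hence $|\E_{\nu_u}g-\E_{\nu_{u'}}g|^2\le\Var_{\nu_u}g$. Fixing $u_0\in\Gamma$ and using connectedness,
\[
\Var_\pi g\le\sum_{u\in\Gamma}\E_{\nu_u}\big(g-\E_{\nu_{u_0}}g\big)^2\le|\Gamma|^4\cD(g).
\]
So $Q$ has spectral gap at least $\alpha=1/(4|\Gamma|^4)$. As $\min\pi\ge2^{-n}e^{-2\beta n}\ge e^{-n}$, the law $\mu_t$ of $X_t$ satisfies $\sum_x|\mu_t(x)-\pi(x)|\le e^{n/2-\alpha t}$.

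Since $J_\pi=0$, the sum of $|J_{\mu_t}|$ over shortcuts is at most $2ne^{n/2-\alpha t}$. By \eqref{rare}, it is also at most $4n|\Gamma|^2e^{-c_2\eta^2}$. Use the latter bound for $t\le n/\alpha$ and the former afterwards. By \eqref{split},
\begin{equation}\label{leak}
\sum_{\text{shortcuts }e}|\theta(e)|\le Cn^8M^6e^{-c_2\eta^2}\le\tfrac12,
\end{equation}
where we take $c_1=c_2/12$ and $C_0$ sufficiently large.

\emph{Step 5: player 1 carries a large current.} Group the forward edges in directions $j\ge3$ into pairs $e^+,e^-$ that differ only in $x_1=\pm1$, and write $\theta^\pm=\theta(e^\pm)$. Let $\theta=\la\,\dd h$. For each pair,
\[
\theta^+-\theta^--\delta\psi(\theta^++\theta^-)=(1-\delta^2\psi^2)\la_0\big(\dd h(e^+)-\dd h(e^-)\big).
\]
The last difference equals the difference of $\dd h$ on the two edges of $\cE_1$ that join $e^-$ to $e^+$. These edges have weight at least $\la_0/2$, and each edge of $\cE_1$ occurs for at most $n$ pairs. Multiplying by $\dd\chi$ and summing over pairs gives
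\[
\Big|\sum(\theta^+-\theta^-)\dd\chi-\delta\sum(\theta^++\theta^-)\psi\,\dd\chi\Big|\le2n\nr\theta1.
\]
The first sum is $\ip\theta{\dd(x_1\chi)}\in\{0,1\}$ minus the contribution of $\cE_1$. Its absolute value is thus at most $1+2\nr\theta1\le3\nr\theta1$. By \eqref{psi} and \eqref{leak}, the second sum is at least $\ip\theta{\dd\ell}-M/2=M/2$. Therefore $\nr\theta1\ge M/(6n^2)$, and Lemma \ref{lem:rect} gives
\[
\Phi_1^P(v_*)\le\frac12-\frac M{24n^3}\le-e^{c\eta^2}
\]
when $C_0$ is large. Since $|\partial_1v_*|\le1$, also $\Delta_\cR\ge e^{c\eta^2}$.
\end{proof}

\subsection{Processes that need not be reversible}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Run $P\in\cM$ from $\es$ in continuous time with rates $q=np$, and let $\tau$ be the hitting time of $N$. We first show that $\E\tau\asymp2^n/n$. By monotone coupling, the number of absent players is bounded above and below by birth and death chains which, in state $k$, decrease at rate $ak$ and increase at rate $a'(n-k)$, where $\{a,a'\}=\{1-\ep,1+\ep\}$. The expected passage time of such a chain from $n$ to $0$ is
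\[
\sum_{k=1}^n\frac1{an\binom{n-1}{k-1}}\sum_{l=k}^n\binom nl\Big(\frac{a'}a\Big)^{l-k}.
\]
As $\ep\le1/n$, all the powers of $a'/a$ are of order one. The term $k=1$ and the bound $\sum_k\binom{n-1}{k-1}^{-1}\le C$ prove the claim.

Every divergence-free flow $r$ satisfies
\begin{equation}\label{drift}
\ip{\theta^P}r=\E\int_0^\tau\sum_{y\sim X_t}\big(q(X_t,y)-1\big)r(X_t,y)\,dt.
\end{equation}
The integrand is at most $\eta[r]$ in absolute value. By \eqref{errid} and $[r^0]\le4$, we get $\err(P)\le4\eta\E\tau$, which is the upper bound.

For the lower bound, take $r_*$ from Section \ref{ss:test} and set
\[
np_{x,y}=1+\frac\ep2\Big(\sgn r_*(x,y)-\frac1n\sum_{y'\sim x}\sgn r_*(x,y')\Big).
\]
This defines a process in $\cM$. For $r=r_*$, the integrand of \eqref{drift} is $\frac\ep2\sum_y|r_*(X_t,y)|$, which is at least $c\eta\one_\Omega(X_t)$ by \eqref{rlow}. To bound the time spent in $\Omega$, note that $\ep m\le1$ gives $Q\xi^2\le4m-4\xi^2+4+4|\xi|$. Since $\xi(\es)=\xi(N)=0$, Dynkin's formula yields
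\[
\E\int_0^\tau\big(\xi^2-|\xi|\big)(X_t)\,dt\le(m+1)\E\tau.
\]
The integrand is nonnegative, and it is at least $3m$ outside $\Omega$. So the expected time spent in $\Omega$ before $\tau$ is at least $\E\tau/2$. By \eqref{test}, $\err(P)\ge c\eta\E\tau\ge c\ep2^n/\sqrt n$.
\end{proof}

\end{document}
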